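# THE LIMITS OF STEP-SIZE SKILLS FOR STRONGLY MONOTONE PROJECTION EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, two small problems are constructed on which the projection and contraction iteration of He and Sun is slow even if its step-sizes are chosen with complete knowledge of the problem. For every large $\kappa$, the first is an unconstrained, strongly monotone and Lipschitz equation with condition number at most $\kappa$ and only $O(\ln^3\kappa)$ unknowns. From a given starting point, every sequence of real step-sizes needs $\Omega(\kappa\ln(1/\varepsilon))$ iterations to reduce the error by the factor $\varepsilon$. Sun's step-size attains this order when the mapping is scaled by its Lipschitz constant. The second is a continuous, non-Lipschitz, strongly monotone mixed complementarity problem with five unknowns. From almost every starting point, and for all nonnegative step-sizes, the error of the $k$-th iterate is $\Omega(1/(\sqrt k\ln^2k))$. The exponent $1/2$ is sharp.

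## 1. Introduction

In [5], He gave a step-size rule under which a projection and contraction method for linear programming converges linearly. Sun [11] carried the rule over to nonlinear problems, requiring only that the mapping be continuous and pseudomonotone. The search direction is that of the extragradient method [6], so the improvement lies wholly in the step-size. This way of improving a method is still being developed, see [10, 13, 14]. Near the end of [11], Sun reports a referee's remark that a small example can make the algorithms very slow. We ask whether a better step-size would remove such examples, or whether one small example can defeat all step-sizes at once.

The lower bounds known to us do not decide this. Those of Nemirovsky's type [9], including the bound $\Omega(\kappa\ln(1/\varepsilon))$ of [15] for condition number $\kappa$, use affine examples with more unknowns than iterations. Those of [1, 2] hold in small dimension, but, like the recent bound [7] for gradient descent, they fix the step-sizes first and choose the example afterwards. There are two obstacles to going further. An affine strongly monotone equation in $R^n$ is solved exactly in $n$ iterations by suitable step-sizes, because of the Cayley–Hamilton theorem (cf. [1]). Moreover, cutting plane methods solve bounded monotone problems with a number of evaluations that is polynomial in $n$ and in the logarithm of the relative accuracy [8]. So a small example cannot owe its difficulty to a lack of information.

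In this paper, we construct a nonlinear mapping of $R^4$ for which no iteration can reach the solution, or come too close to it, and we build two examples from it. The first gives the bound $\Omega(\kappa\ln(1/\varepsilon))$ for all real step-sizes and all $\varepsilon\in(0,1)$, on a single Lipschitz problem with $O(\ln^3\kappa)$ unknowns (Theorem 1). The second is continuous but not Lipschitz, as [11] permits, and has five unknowns. On it no nonnegative step-sizes improve the exponent in the rate $k^{-1/2}$ (Theorem 2). Standard upper bounds show that the first order and the second exponent are sharp (Theorem 3).

Let $X\subset R^n$ be nonempty, closed and convex, let $P_X$ be the Euclidean projection onto $X$, and let $F:X\to R^n$ be continuous. The projection equation is
$$e(x):=x-P_X[x-F(x)]=0. \tag{1.1}$$

**Definition 1.** For $\mu>0$, the mapping $F$ is $\mu$-strongly monotone if
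$$[F(x)-F(y)]^T(x-y)\ge\mu\|x-y\|^2,\quad\text{for all }x,y\in X. \tag{1.2}$$
If $F$ is also $L$-Lipschitz, we say that its condition number is at most $L/\mu$.

Under (1.2), equation (1.1) has exactly one solution $x^*$, and the hypotheses of [11] hold. We study the following scheme.

**ALGORITHM G** (General step-sizes)

Given $x^0\in X$. For $k=0,1,\dots$, choose any numbers $\alpha_k,\beta_k$ and set
$$y^k=P_X[x^k-\beta_kF(x^k)],\qquad x^{k+1}=P_X[x^k-\alpha_kF(y^k)]. \tag{1.3}$$

ALGORITHMS A–D of [11] have this form with $\alpha_k=\gamma_k\rho_k$. Indeed, the components of $F(y^k)$ that B and D delete have no effect after the projection onto a box.

## 2. Basic Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

We identify $R^4$ with the quaternions $\mathbb H$ and write $z=z_1+z_2j$ with $z_1,z_2\in\mathbb C$. The Euclidean norm $|z|$ is multiplicative. Pure quaternions $u,u'$ are vectors of $R^3$, with $uu'=-u\cdot u'+u\times u'$, and $uz$ is orthogonal to $z$.

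A *direction function* is a smooth function $\nu:\mathbb H\setminus\{0\}\to\mathbb C$ such that $\nu(rz)=\nu(z)$ for $r>0$. Put $\|\nu\|_*=\max_{|z|=1}(|\nu(z)|+\|D\nu(z)\|)$. Differentiation shows that $z\mapsto\nu(z)jz$, extended by $0$ at the origin, is $\|\nu\|_*$-Lipschitz. Considering the cases $|z-z'|\le|z|/2$ and $|z-z'|>|z|/2$, we also get
$$|\nu(z)-\nu(z')|\le4\|\nu\|_*\,|z-z'|/|z|,\qquad z,z'\ne0. \tag{2.1}$$

**Lemma 1.** *There are direction functions $q_m$, $0<|m|\le4$, such that $q_m(\mathrm e^{i\phi}z)=\mathrm e^{im\phi}q_m(z)$ for all real $\phi$, and $q=\sum_mq_m$ satisfies $|q|\ge1$ everywhere.*

*Proof.* For $|z|=1$ put
$$h_1(z)=\mathrm{Re}(z_1+z_2^2),\qquad h_2(z)=\tfrac12(|z_1|^2+|z_2|^4),\qquad q=h_1+i(h_1^2-h_2).$$
Since $h_2>0$, the function $q$ has no zero. Along the circle $\phi\mapsto\mathrm e^{i\phi}z$, the function $h_2$ is constant, the mean of $h_1$ is $0$, and the mean of $h_1^2$ is $h_2(z)$. Hence $q(\mathrm e^{i\phi}z)$ is a trigonometric polynomial of degree at most 4 without constant term. Let $q_m(z)$ be its coefficients. Multiply them by $1/\min|q|$ and extend them to be constant on rays. ∎

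Let $\nu$ be a direction function with $\|\nu\|_*\le1$, and let $a$ be any positive function on $\mathbb H\setminus\{0\}$. Define
$$u(z)=i+\nu(z)j,\qquad\Lambda(z)=a(z)+u(z),\qquad G(z)=\Lambda(z)z. \tag{2.2}$$
Both examples rest on the next lemma. An iteration can reach the origin only if $\nu$ has the same value at $y$ and at $G(y)$, and Lemma 1 will allow us to exclude this for every $y$.

**Lemma 2.** *Let $z\neq0$, $\alpha,\beta\in R$, $y=z-\beta G(z)$ and $z^+=z-\alpha G(y)$. Then $|y|\ge|z|/|\Lambda(z)|$. If $\sigma>0$ satisfies*
$$\min\{1,a(y)\}\ge\sigma|\Lambda(y)|\quad\text{and}\quad|\nu(G(y))-\nu(y)|\ge\sigma, \tag{2.3}$$
*then $|z^+|\ge\sigma^3|z|/8$.*

*Proof.* We have $y=(1-\beta\Lambda(z))z$, and the distance from $1$ to the real line spanned by $\Lambda(z)$ is $|u(z)|/|\Lambda(z)|$. As $|u(z)|\ge1$, this proves the first claim.

Next, $z^+=Qz$, where
$$Q=1-\alpha\Lambda(y)+\alpha\beta\Lambda(y)\Lambda(z).$$
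Since (2.3) implies $\sigma\le1$, we may assume $|Q|\le\sigma/8$. Put $l=|\Lambda(y)|$. Then
$$\alpha-\alpha\beta\Lambda(z)=\frac{a(y)-u(y)}{l^2}-\Lambda(y)^{-1}Q.$$
Taking the $i$-component and the real part gives
$$\alpha\beta\ge\frac1l\Big(\frac1l-|Q|\Big)\ge\frac78\sigma^2,\qquad \alpha-\alpha\beta a(z)\ge\frac1l\Big(\frac{a(y)}l-|Q|\Big)>0.$$
In particular $\alpha>0$. Since $\alpha G(y)=z-z^+$, it follows from (2.1) that $|\nu(G(y))-\nu(z)|\le4|Q|\le\sigma/2$. Therefore $|\nu(y)-\nu(z)|\ge\sigma/2$.

The pure part of $Q$ is the sum of $\alpha\beta\,u(y)\times u(z)$ and a real linear combination of $u(y)$ and $u(z)$. These two summands are orthogonal. In coordinates $u=(1,\mathrm{Re}\,\nu,\mathrm{Im}\,\nu)$, so the last two components of the cross product give $|u(y)\times u(z)|\ge|\nu(y)-\nu(z)|$. Thus $|Q|\ge7\sigma^3/16$. ∎

To combine many such mappings we average the logarithm of a polynomial against harmonic measure. This device is classical for matrix iterations, see [4]. We need a version with a small surplus, which will pay for the use of finitely many points.

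**Lemma 3.** *For $T\ge4$ there is an even continuous function $W$ with $1/\pi\le(1+t^2)W(t)\le2$ such that, for every complex $\zeta\ne0$,*
$$\int_{-T}^T\ln\Big|1-\frac{1+it}{\zeta}\Big|\,W(t)\,dt\ge\frac{c}{A_\zeta\ln T}-\frac CT,\qquad A_\zeta=\max\{1,|\zeta|\}. \tag{2.4}$$

*Proof.* Denote the logarithm in the integrand by $\chi(t)$. For $s\ge0$ let
$$K_s(t)=\frac{1+s}{\pi((1+s)^2+t^2)}\le\frac{1+s}{\pi(1+t^2)}.$$
Poisson's formula for a half-plane gives
$$\int_R\chi K_s\,dt=\frac12\ln\frac{(1+s+|\mathrm{Re}\,\zeta-1|)^2+(\mathrm{Im}\,\zeta)^2}{|\zeta|^2}\ge\frac12\ln\Big(1+\frac{s^2}{|\zeta|^2}\Big). \tag{2.5}$$
Put $B=\max\{0,\ln(T/|\zeta|)\}$. For $|t|>T$ we have $\chi(t)\le B+\ln(3|t|/T)$, and hence
$$\int_{|t|>T}\chi K_s\,dt\le(1+s)(B+3)/T. \tag{2.6}$$
With $J=\lceil\log_2T\rceil$, set
$$W=K_0+\frac1J\sum_{m=1}^J2^{-m}K_{2^m}+\frac6TK_{T/4}.$$
If this is written as $\sum c_sK_s$, then $\sum c_s(1+s)\le6$. The pointwise bounds on $W$ follow, and (2.6) gives $\int_{|t|>T}\chi W\le6(B+3)/T$.

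By (2.5), every term of $W$ contributes a nonnegative amount to $\int_R\chi W$. The last term contributes at least $6(B-\ln4)/T$, which compensates for the tail up to $C/T$. This proves (2.4) when $A_\zeta>T$. Otherwise there is $m\in\{1,\dots,J\}$ with $A_\zeta\le2^m\le2A_\zeta$, and its term contributes at least $\ln2/(4JA_\zeta)$. ∎

## 3. A Lipschitz Example and Its Convergence Properties

In this section $T$ exceeds a sufficiently large absolute constant. For $t\in[1/T,T]$ put $\phi=\arctan t$ and
$$\nu_t=T^{-10}\sum_m\frac{q_m}{\mathrm e^{im\phi}-1},\qquad G_t(z)=(1+it)z+t\nu_t(z)jz,\qquad G_t(0)=0. \tag{3.1}$$
The angle $\phi$ is at distance at least $1/(2T)$ from $0$ and from $\pi/2$. So the denominators have modulus at least $c/T$, and
$$\|\nu_t\|_*\le CT^{-9},\qquad z\mapsto G_t(z)-(1+it)z\ \text{ is }CT^{-8}\text{-Lipschitz}. \tag{3.2}$$
In particular, $G_t$ is $\frac12$-strongly monotone and $2T$-Lipschitz.

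**Lemma 4.** *Let $z\ne0$, $\alpha,\beta\in R$, $y=z-\beta G_t(z)$ and $z^+=z-\alpha G_t(y)$. Put $r=|z^+|/|z|$, $\lambda=1+it$ and $p(\xi)=1-\alpha\xi+\alpha\beta\xi^2$. Then*

(i) $r\ge T^{-31}$;

(ii) $r\ge\exp(-1/T)\,|p(\lambda)|$, *provided that* $|p(\lambda)|\ge T^{-4}$;

(iii) $r\ge T^{-36}|p(\xi)|$ *for every complex $\xi$ with* $|\xi|\le2T$.

*Proof.* The mapping $G_t/t$ has the form (2.2) with $a=1/t$ and $\nu=\nu_t$, and $\min\{1,a\}/|\Lambda|\ge1/(3T)$. By Lemma 1,
$$\nu_t(\lambda y)-\nu_t(y)=T^{-10}q(y),$$
while (2.1) gives $|\nu_t(G_t(y))-\nu_t(\lambda y)|\le4\|\nu_t\|_*^2\le CT^{-18}$. Hence Lemma 2, with step-sizes $t\alpha$ and $t\beta$, applies with $\sigma=T^{-10}/2$. This proves (i).

Put $S=|\alpha|+|\alpha\beta|$. From $(1-p(\lambda))/\lambda=(\alpha-\alpha\beta)-i\alpha\beta t$ we obtain
$$S\le3T(1+|p(\lambda)|). \tag{3.3}$$
Furthermore,
$$z^+-p(\lambda)z=-\alpha[G_t(y)-\lambda y]+\alpha\beta\lambda[G_t(z)-\lambda z].$$
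By (3.2) and $|y|\le(1+2T|\beta|)|z|$, the right side has norm at most $CT^{-7}S|z|$. Therefore
$$r\ge|p(\lambda)|-CT^{-6}(1+|p(\lambda)|).$$
If $|p(\lambda)|\ge T^{-4}$, this is at least $(1-CT^{-2})|p(\lambda)|$, which proves (ii).

Together, (i) and (ii) give $r\ge T^{-32}(1+|p(\lambda)|)$. By (3.3), $|p(\xi)|\le1+4T^2S\le T^4(1+|p(\lambda)|)$ for $|\xi|\le2T$. This proves (iii). ∎

**Example 1.** Given $\kappa$, let $T=\kappa/4$ and $h=c_*/\ln^2T$, where the absolute constant $c_*\le1/4$ is fixed in the proof below. Define
$$t_0=0,\qquad t_l=\min\Big\{T,\ t_{l-1}+h\sqrt{1+t_{l-1}^2}\Big\},$$
and stop at the first index $N$ with $t_N=T$. Before the last step, $1+t_l$ grows by a factor of at least $1+h/2$, so $N\le C\ln^3T$. For large $T$ we have $t_1=h\ge1/T$. Set
$$X=\mathbb H^N=R^{4N},\qquad F(z_1,\dots,z_N)=(G_{t_1}(z_1),\dots,G_{t_N}(z_N)),$$
where now $z_l\in\mathbb H$ is the $l$-th block of $x$. With $W$ from Lemma 3, put
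$$\omega_l=\int_{t_{l-1}}^{t_l}W\,dt\Big/\int_0^TW\,dt,$$
and let $x^0$ be any point with $|z_l^0|^2=\omega_l$ for all $l$.

**Theorem 1.** *There are absolute constants $\kappa_0$ and $C$ with the following property. For $\kappa\ge\kappa_0$, Example 1 has at most $C\ln^3\kappa$ unknowns and condition number at most $\kappa$. For all real sequences $\{\alpha_k\}$ and $\{\beta_k\}$, the iterates of* ALGORITHM G *satisfy*
$$\|x^k-x^*\|\ge\exp(-Ck/\kappa)\,\|x^0-x^*\|,\quad\text{for all }k\ge0. \tag{3.4}$$

*Proof.* The mapping $F$ is $\frac12$-strongly monotone and $2T$-Lipschitz, and $x^*=0$. By Lemma 4(i), no block of an iterate vanishes. Consider one iteration, with step-sizes $\alpha,\beta$, and let $r_l$ be the factor by which it multiplies $|z_l|$. We claim that
$$\sum_l\omega_l\ln r_l\ge-C/T. \tag{3.5}$$

Write $p(\xi)=\prod_\zeta(1-\xi/\zeta)$, where $\zeta$ runs over the at most two roots of $p$, with multiplicity. For $t\in[0,T]$ put $\lambda=1+it$ and
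$$E_\zeta(t)=\begin{cases}36\ln T,&\text{if }|\lambda-\zeta|<2h|\lambda|,\\ 2h|\lambda|/|\lambda-\zeta|,&\text{otherwise.}\end{cases}$$
We first show that
$$\ln r_l\ge\ln|p(\lambda)|-\frac1T-\sum_\zeta E_\zeta(t),\quad\text{for }t\in[t_{l-1},t_l]. \tag{3.6}$$
If the first case occurs for some root, this follows from Lemma 4(iii). Otherwise put $\lambda_l=1+it_l$. Since $|\lambda_l-\lambda|\le h|\lambda|\le|\lambda-\zeta|/2$, each root satisfies
$$|\lambda_l-\zeta|\ge\Big(1-\frac{h|\lambda|}{|\lambda-\zeta|}\Big)|\lambda-\zeta|\ge\exp(-E_\zeta(t))\,|\lambda-\zeta|.$$
Also $|\zeta|\le|\lambda|+|\lambda-\zeta|\le|\lambda-\zeta|/h$, so $|1-\lambda_l/\zeta|\ge h/2$. Thus $|p(\lambda_l)|\ge h^2/4\ge T^{-4}$, and Lemma 4(ii) gives (3.6).

Next we show that
$$\int_0^TE_\zeta W\,dt\le\frac{Ch\ln T}{A_\zeta}. \tag{3.7}$$
Where the first case occurs, $A_\zeta/2\le|\lambda|\le2A_\zeta$. This set therefore has length at most $8hA_\zeta$, and on it $W\le8/A_\zeta^2$. On the remaining set, $A_\zeta\le|\lambda|+|\lambda-\zeta|$ gives
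$$E_\zeta W\le\frac{4h}{|\lambda|\,|\lambda-\zeta|}\le\frac{4h}{A_\zeta}\Big(\frac1{|\lambda|}+\frac1{\max\{2h,|t-\mathrm{Im}\,\zeta|\}}\Big).$$
Since $h\ge1/T$, the expression in parentheses has integral at most $C\ln T$ over $[0,T]$. This proves (3.7), with $C$ independent of $c_*$.

As $p$ is real, $|p(1+it)|$ is even in $t$. Integrating (3.6) against $W$ and using (2.4) and (3.7), we get
$$\Big(\int_0^TW\,dt\Big)\sum_l\omega_l\ln r_l\ge\sum_\zeta\frac1{A_\zeta}\Big(\frac c{2\ln T}-Ch\ln T\Big)-\frac CT.$$
Fix $c_*$ so small that every term of the sum on the right is nonnegative. Since $\int_0^TW\ge1/4$, (3.5) follows.

Finally, concavity of the logarithm and $k$ applications of (3.5) give
$$\ln\|x^k\|^2=\ln\sum_l\omega_l\frac{|z_l^k|^2}{|z_l^0|^2}\ge2\sum_l\omega_l\ln\frac{|z_l^k|}{|z_l^0|}\ge-\frac{2Ck}T.$$
Since $\|x^0\|=1$ and $T=\kappa/4$, this is (3.4). ∎

**Remark 1.** By (3.2), $F$ differs from the linear mapping with blocks $1+it_l$ by a $\kappa^{-7}$-Lipschitz term. For that linear mapping, the step-sizes $\beta=1/2$ and $\alpha=2/(1+t_l^2)$ annihilate the $l$-th block, so $N=O(\ln^3\kappa)$ iterations give the exact solution. After the perturbation, $c\kappa$ iterations are needed merely to halve the error.

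**Remark 2.** By (3.5), an arbitrary starting point satisfies $\|x^k\|\ge\exp(-Ck/\kappa)\prod_l|z_l^0|^{\omega_l}$. So the bound on the rate holds from almost every starting point.

## 4. A Continuous Example and Its Convergence Properties

We now attach one variable $w\ge0$ to a single block $z$. Only long steps reduce $w$ appreciably. Because $z$ cannot be made zero, a long step also moves $z$ away from the origin, and a coupling term raises $w$ again while $z$ returns.

Let $\nu_0=\sum_mq_m/(im)$, so that $D\nu_0(y)[iy]=q(y)$. Put $\nu=\theta\nu_0$ and $u(z)=i+\nu(z)j$. For $|y|=1$, small $\theta>0$ and large $a$, Taylor's formula gives, uniformly in $y$,
$$\nu_0(y+a^{-1}u(y)y)-\nu_0(y)=a^{-1}\big[q(y)+O(\theta)+O(a^{-1})\big].$$
Hence we can fix absolute constants $\theta>0$ and $K\ge24$ such that $\|\nu\|_*\le1$ and
$$|\nu((a+u(y))y)-\nu(y)|\ge\frac\theta{2a},\quad\text{for all }a\ge K,\ y\ne0. \tag{4.1}$$

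**Example 2.** Let $\{\varepsilon_k\}\subset(0,1]$ be any sequence tending to zero. By piecewise linear interpolation, choose a continuous nondecreasing function $f_0:[0,\infty)\to[0,1]$ with $f_0(0)=0$ and
$$f_0\big(\exp(-(k+1)!)\big)\ge\max\{\varepsilon_k,\ (\ln(k+3))^{-1/3}\},\quad\text{for all }k\ge0. \tag{4.2}$$
For $s>0$ put $\ell=\ell(s)=\ln(3+1/s)$ and
$$f_1(s)=K(s+\ell^{-1/2}),\qquad f=f_0+f_1,\qquad b(s)=s+\ell^{-1},\qquad\psi(s)=s+\sqrt s\,\ell^{-1}.$$
On $X=\mathbb H\times[0,\infty)\subset R^5$ define, with $s=|z|$,
$$F(z,w)=\Big(H(z),\ \frac{w-\psi(s)}4\Big),\qquad H(z)=[f(s)+b(s)u(z)]\frac zs, \tag{4.3}$$
where $H(0)=0$ and $\psi(0)=0$.

**Lemma 5.** *The mapping (4.3) is continuous and $\frac18$-strongly monotone, and $x^*=0$.*

*Proof.* The functions $f,b,\psi$ tend to zero with $s$, so $F$ is continuous and $F(0)=0$. The term $f_0(s)z/s$ is the gradient of a convex function, so we may omit it in proving (1.2). What remains is smooth for $z\ne0$. Segments avoiding $\{z=0\}$ are dense among all segments, so it suffices to bound the quadratic form of the Jacobian at points with $z\ne0$.

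From $\ell'=-1/(s(3s+1))$ and $\ell>1$ we get
$$f_1'\ge\frac K8\Big(1+\frac1{s\ell^{3/2}}\Big),\qquad\Big|b'-\frac bs\Big|\le\frac1{s\ell},\qquad\frac{\psi'^2}8\le1+\frac1{s\ell^{3/2}}. \tag{4.4}$$
For the first inequality, treat $s\le1$ and $s\ge1$ separately. For the last, use $0\le\psi'\le1+3/(2\sqrt s\,\ell)$.

Take a vector $(\xi,\tau)\in\mathbb H\times R$. Let $\xi_1$ be the component of $\xi$ along $z/s$, and let $\xi_2$ be the norm of its component orthogonal to $z$. The term $f_1(s)z/s$ contributes $f_1'\xi_1^2+(f_1/s)\xi_2^2$ to the quadratic form.

The mapping $U(z)=u(z)z$ is positively homogeneous and orthogonal to $z$. Differentiating these two relations gives $DU\,z=U$ and $DU^Tz=-U$, so the symmetric part of $DU$ annihilates $z$. That symmetric part has norm at most $\|\nu\|_*\le1$, because multiplication by $i$ is skew-symmetric. As $|U|\le2s$, the term $(b/s)U$ contributes at least
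$$-\frac bs\xi_2^2-\frac{2|\xi_1|\xi_2}{s\ell}\ge-\frac{\xi_1^2}{s\ell^{3/2}}-\Big(\frac bs+\frac1{s\ell^{1/2}}\Big)\xi_2^2.$$
The last coordinate of $F$ contributes $(\tau^2-\psi'\xi_1\tau)/4\ge(\tau^2-\psi'^2\xi_1^2)/8$. By (4.4), the total is at least
$$(K/8-2)\xi_1^2+(K-2)\xi_2^2+\tau^2/8\ge(|\xi|^2+\tau^2)/8.$$
This proves the lemma. ∎

**Theorem 2.** *In Example 2, let $x^0=(z^0,w^0)\in X$ with $z^0\ne0$. There is $c>0$, independent of the step-sizes, such that for all nonnegative sequences $\{\alpha_k\}$ and $\{\beta_k\}$ the iterates of* ALGORITHM G *satisfy*
$$\|x^k-x^*\|\ge\frac c{\sqrt{k+3}\,\ln^2(k+3)}\quad\text{and}\quad\|e(x^k)\|\ge c\,\varepsilon_k,\quad\text{for all }k\ge0. \tag{4.5}$$

*Proof.* Write $x^k=(z,w)$, $y^k=(\bar z,\bar w)$ and $x^{k+1}=(z^+,w^+)$. Put
$$s=s_k=|z|,\qquad t=t_k=|\bar z|,\qquad s^+=|z^+|,\qquad d=|z^+-z|.$$

*Step 1. The block stays away from zero.* The mapping $H$ is a positive scalar function times the mapping (2.2) with $a=f/b$, and $K\le a\le(K+1)\ell$. The scalar factors can be absorbed into the step-sizes, and the projection does not act on $z$. So if $s>0$, Lemma 2 gives $t\ge cs/\ell(s)$. The function $\ell$ is decreasing, and $\ell(\tau s)\le\ell(s)+\ln(1/\tau)$ for $0<\tau\le1$. Hence $\ell(t)\le C\ell(s)$. By (4.1), condition (2.3) then holds with $\sigma=c/\ell(s)$. We obtain
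$$t\ge\frac{cs}{\ell(s)},\qquad s^+\ge\frac{cs}{\ell(s)^3},\qquad\max\{\ell(t),\ell(s^+)\}\le C\ell(s). \tag{4.6}$$
By induction, $s_k,t_k\ge\exp(-C^{k+1}\ell(s_0))$ for all $k$. For large $k$ this bound exceeds $\exp(-(k+1)!)$. Since $f_0$ is positive on $(0,\infty)$, (4.2) yields a constant $c_0\in(0,1]$, independent of the step-sizes, with
$$f_0(s_k)\ge c_0\varepsilon_k,\qquad f_0(t_k)\ge\delta_k:=c_0(\ln(k+3))^{-1/3},\quad\text{for all }k. \tag{4.7}$$
As $\|e(x^k)\|\ge|H(z)|\ge f_0(s_k)$, the second inequality of (4.5) follows. From here on, constants may depend on $c_0$ and $s_0$.

*Step 2. The change in $w$.* The $i$-component of $s-\beta_k[f(s)+b(s)u(z)]$ shows that $t\ge\beta_kb(s)$. Since $\psi\le2b$ and $w,\beta_k\ge0$,
$$\bar w\le w+\beta_k\psi(s)/4\le w+t/2\le w+\psi(t)/2.$$
Consequently $w^+\ge(1-\alpha_k/4)w+\alpha_k\psi(t)/8$. Here $\alpha_k=d/|H(\bar z)|$, and $\delta_k\le|H(\bar z)|\le C(1+t)$.

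If $t\ge1$, then $\psi(t)/(1+t)\ge1/2$. If $t\le1$, then (4.6) gives $\psi(t)/(1+t)\ge\sqrt t/(2\ell(t))\ge c\sqrt s\,\ell(s)^{-3/2}$. So for a suitable $c_1\in(0,1]$, the nondecreasing function
$$g(s)=c_1\min\{1,\sqrt s\,\ell(s)^{-3/2}\},\qquad g(0)=0,$$
satisfies
$$w^+\ge(1-d/\delta_k)\,w+d\,g(s). \tag{4.8}$$

*Step 3. A potential.* Put $\Psi(s)=\frac12\int_0^sg$. We claim that
$$d\,g(s)+\Psi(s^+)-\Psi(s)\ge\frac d6\,g(d/3). \tag{4.9}$$
If $d<3s$, convexity of $\Psi$ and $s^+\ge s-d$ show that the left side is at least $d\,g(s)/2\ge d\,g(d/3)/2$. If $d\ge3s$, then $s\le d/3$ and $s^+\ge2d/3$, so already $\Psi(s^+)-\Psi(s)\ge d\,g(d/3)/6$.

*Step 4. Induction.* Let $v_k=c_2(k+3)^{-1/2}(\ln(k+3))^{-2}$, where $0<c_2\le\Psi(s_0)$ is sufficiently small. We show that
$$w^k+\Psi(s_k)\ge v_k,\quad\text{for all }k. \tag{4.10}$$
This holds for $k=0$. Assume it for $k$.

Suppose first that $d>\delta_k$. Then $\max\{s,s^+\}\ge\delta_k/2$. The function $s/\ell(s)^3$ is increasing, and $\ell(r)\le C/r$ for $r\le1$. So (4.6) gives $s^+\ge c\delta_k^4$. Since $g(r)\ge cr^2$ for $r\le1$, we obtain
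$$\Psi(s^+)\ge c\delta_k^{12}\ge c(\ln(k+3))^{-4}.$$
If $c_2$ is small enough, this is at least $v_{k+1}$ for every $k$. As $w^+\ge0$, (4.10) holds for $k+1$.

Suppose now that $d\le\delta_k$. Then (4.8) remains true with $w$ replaced by $\hat w=\min\{w,v_k\}$, and $\hat w+\Psi(s)\ge v_k$. Together with (4.9), this gives
$$w^++\Psi(s^+)\ge v_k+d\Big(\frac{g(d/3)}6-\frac{v_k}{\delta_k}\Big). \tag{4.11}$$
Put $d_k=\delta_k/(2(k+4))$. If $d\le d_k$, the right side is at least
$$v_k\Big(1-\frac1{2(k+4)}\Big)\ge v_k\sqrt{\frac{k+3}{k+4}}\ge v_{k+1}.$$
If $d>d_k$, then $\ell(d_k/3)\le C\ln(k+3)$ gives
$$\delta_k\,g(d/3)\ge\delta_k\,g(d_k/3)\ge\frac{c\,\delta_k^{3/2}}{\sqrt{k+3}\,(\ln(k+3))^{3/2}}\ge\frac c{\sqrt{k+3}\,\ln^2(k+3)}.$$
If $c_2$ is small enough, this is at least $6v_k$ for every $k$, and the right side of (4.11) is at least $v_k\ge v_{k+1}$. This proves (4.10).

Finally, $v_k\le w^k+s_k\le2\|x^k\|$, which is the first inequality of (4.5). ∎

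**Remark 3.** The stopping test of [11] uses $F(x)^Te(x)$, which is at least $\|e(x)\|^2$. Since $\{\varepsilon_k\}$ is arbitrary, this quantity can be forced to decay as slowly as we please, for all nonnegative step-sizes at once.

## 5. Sharpness of the Bounds

The following upper bounds are not new in substance, and we prove them for completeness. Part (i) is the contraction estimate of [11] with the strong monotonicity term retained; compare [12] for the extragradient method. Part (ii) is essentially due to Bruck [3]. Recall that ALGORITHM C of [11] has parameters $\eta\in(0,1)$ and $\gamma_k\in[\Delta_1,\Delta_2]\subset(0,2)$.

**Theorem 3.** *Let $F$ be continuous and $\mu$-strongly monotone on $X$, and let $x^0\ne x^*$.*

(i) *If $F$ is $L$-Lipschitz and $\kappa=L/\mu$, then* ALGORITHM C *applied to $(1-\eta)F/L$ satisfies $\|x^k-x^*\|\le\exp(-ck/\kappa)\|x^0-x^*\|$, where $c>0$ depends only on $\eta,\Delta_1,\Delta_2$.*

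(ii) *Without any Lipschitz condition, the step-sizes $\beta_k=0$ and $\alpha_k=1/(\mu(k+k_0))$, with $k_0$ sufficiently large, give $\|x^k-x^*\|=o(k^{-1/2})$.*

*Proof.* (i) After scaling, $L=1-\eta$ and $\mu=(1-\eta)/\kappa$. The line search of ALGORITHM C then accepts $\beta_k=1$ at once. Omit the index $k$, and put $e=x-y$ and $d=e-F(x)+F(y)$. Formula (3.6) of [11] becomes $\alpha=\gamma\,e^Td/\|d\|^2$. Since $e^Td\ge\eta\|e\|^2$ and $\|d\|\le2\|e\|$, we have $\alpha\ge\Delta_1\eta/4$. The two projections in (1.3) give
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\|x-x^+\|^2-2\alpha F(y)^T(x^+-x^*),$$
$$F(y)^T(x^+-y)\ge d^T(x^+-y)=e^Td-d^T(x-x^+).$$
Also $F(y)^T(y-x^*)\ge\mu\|y-x^*\|^2$. Combining these and completing the square, we get
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-(2-\gamma)\alpha\eta\|e\|^2-2\alpha\mu\|y-x^*\|^2.$$
The claim follows from $\|e\|^2+\|y-x^*\|^2\ge\|x-x^*\|^2/2$.

(ii) Put $r_k=\|x^k-x^*\|$, $M_k=\|F(x^k)-F(x^*)\|/\mu$ and $m=k+k_0$. Since $x^*=P_X[x^*-\alpha_kF(x^*)]$ and $P_X$ is nonexpansive,
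$$r_{k+1}^2\le(1-2/m)\,r_k^2+M_k^2/m^2.$$
Let $M$ be the maximum of $\|F(x)-F(x^*)\|/\mu$ over the points $x\in X$ with $\|x-x^*\|\le r_0$. If $k_0\ge\max\{2,M^2/r_0^2\}$, induction gives $r_k\le r_0$ and $M_k\le M$. Moreover,
$$m(m-1)\,r_{k+1}^2\le(m-1)(m-2)\,r_k^2+M_k^2.$$
Summation gives $r_k^2=O(1/k)$. Hence $M_k\to0$ by continuity, and the same summation gives $r_k^2=o(1/k)$. ∎

Thus, on strongly monotone Lipschitz problems, no step-size rule improves the worst-case iteration count of the scaled ALGORITHM C by more than a constant factor, even with $O(\ln^3\kappa)$ unknowns. Without a Lipschitz condition, the best exponent that nonnegative step-sizes can guarantee is exactly $1/2$, even with five unknowns.

The lower bounds concern the iterates of (1.3), and do not cover averaging, momentum or matrix step-sizes. Neither example is differentiable at its solution. We do not know whether the dimensions can be lowered, or how far the factor $\ln^2k$ in Theorem 2 can be reduced.
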